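# Borrowing Information Through Similarity Weights: How Much of the Hierarchical Bayes Benefit Is Retained?

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted likelihoods let each subject borrow information from similar subjects, and they have been proposed as a substitute for hierarchical priors in covariate-dependent graphical modeling. We ask what fraction of the normal hierarchical model's risk reduction such weights are guaranteed to keep. We study the estimator that motivates the proposal, a similarity-weighted average of many $d$-dimensional group means, with a Gaussian kernel whose bandwidth is $\tau$ standard errors. Ordinary weights can be worse than no borrowing at all: the bandwidths that are safe for every population shrink polynomially in $d$. Rescaling the weights to be doubly stochastic removes this defect. In every dimension, the rescaled estimator is safe if and only if $\tau\le2$, and normal populations are then exactly least favorable. At $\tau^2=8/3$ it keeps at least $8/9$ of the hierarchical benefit for every population with finite variance, and no other bandwidth does as well. These guarantees follow from a finite-sample oracle inequality that also allows covariate weights.

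## 1 Introduction

Subjects in a study rarely share one parameter, and each may supply too little data to estimate its own. The usual remedy is a hierarchical prior. Dasgupta et al. (2023) replace the prior by weights in the likelihood, so that the graph of each subject can be fitted separately. Their equation (1) presents the principle for $k$ groups of equal size. Measured in standard errors, the group averages are independent with
$$
y_j\sim\mathcal N(\theta_j,I_d),\qquad j=1,\dots,k, \tag{1}
$$
and the weighted maximum likelihood estimator is
$$
\hat\theta_j=\frac{\sum_l w_{jl}\,y_l}{\sum_l w_{jl}}, \tag{2}
$$
where $w_{jl}$ is large when $y_j$ and $y_l$ are close. They write it for $d=1$. We allow vectors because a neighborhood in a graph is described by a vector of regression coefficients. They argue that this kind of borrowing keeps the benefits of a hierarchical model, but they do not evaluate the risk of (2).

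The benefit can be measured. Let $R=k^{-1}\sum_j E\|\hat\theta_j-\theta_j\|^2$, so that separate estimation has $R=d$. Suppose the $\theta_j$ are drawn independently from a population $G$ with covariance $\Sigma_G$. The posterior mean in the normal hierarchical model with the correct mean and covariance has risk $d-\operatorname{tr}(I+\Sigma_G)^{-1}$, whether or not $G$ is normal. Define the *retention* of an estimator by
$$
\mathcal E=\inf_G\ \frac{d-\limsup_{k\to\infty}R}{\operatorname{tr}(I+\Sigma_G)^{-1}}, \tag{3}
$$
where $G$ ranges over all distributions with finite second moments. Call the estimator *safe* if $\mathcal E\ge0$. Are similarity weights safe, and what is their retention?

### 1.1 Current Literature

The benchmark in (3) is the linear empirical Bayes rule of Efron and Morris (1972). Ignatiadis and Wager (2019) study its extension to covariates, and Hu and Zidek (2002) connect shrinkage with weighted likelihood. Nonparametric empirical Bayes methods can approach the full Bayes risk (Brown and Greenshtein, 2009; Jiang and Zhang, 2009). They use a vanishing bandwidth or a fitted mixture, and their guarantees do not cover (2).

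With a Gaussian kernel, (2) is one step of mean shift (Fukunaga and Hostetler, 1975). With an additional covariate kernel it is the bilateral filter (Tomasi and Manduchi, 1998). It is also a form of self-attention, whose iterates Smart et al. (2026) interpret as empirical Bayes.

Making the weights doubly stochastic is not our idea. Milanfar (2013) proposed it for image filters and observed lower error. One motivation is that admissible linear smoothers are symmetric (Cohen, 1966). Chan et al. (2017) relate the rescaling to the EM algorithm and report both gains and losses. Sander et al. (2022) use it in attention, and Mordant (2024) shows that it yields a score estimator as the bandwidth vanishes. We know of no earlier result that determines the safe bandwidths, the least favorable population or the retention, with either normalization.

### 1.2 Proposed formulation

Put $t=\tau^2$ and
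$$
K_{jl}=C_{jl}\exp\{-\|y_j-y_l\|^2/(2t)\}, \tag{4}
$$
where $C$ holds the covariate weights and $C_{jl}\equiv1$ when there are no covariates. The *plain* estimator uses $w_{jl}=K_{jl}$ in (2). The *balanced* estimator uses $w_{jl}=a_jK_{jl}a_l$, with the $a_j$ chosen so that every group borrows and lends a total weight of one. Our findings are as follows.

**Plain weights fail in high dimension:** Without covariates, they are safe for $t\le1/(4d)$ and unsafe for $t\gtrsim(\log d)^{1/3}d^{-1/6}$. No fixed bandwidth is safe in all dimensions.

**Balanced weights retain $8/9$:** Without covariates, they are safe exactly when $t\le4$. On this range their retention has a closed form that does not depend on $d$. Its maximum is $8/9$.

**Covariates cannot remove the guarantee:** The risk bound holds for irrelevant covariates, up to a vanishing remainder, and it improves when the covariates are informative.

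Section 2 defines the balanced weights and Section 3 gives their risk bounds. Section 4 treats plain weights, and Section 5 transfers the results to graphs. Assumptions are listed in Appendix A, proofs in Appendix B and auxiliary results in Appendix C.

## 2 A balanced weighted likelihood approach

Fix a unit vector $u\in\mathbb R^d$, and write $x_j=u^{\mathrm T}y_j$ and $x=(x_1,\dots,x_k)^{\mathrm T}$.

**Lemma 1.** *Under Assumption C there is a unique $a\in(0,1]^k$ such that $P_{jl}=a_jK_{jl}a_l$ is doubly stochastic. The matrix $P$ is smooth in the data, has eigenvalues in $[0,1]$, and satisfies*
$$
\sum_{j,l}P_{jl}(x_j-x_l)^2\le kt. \tag{5}
$$
*If the $y_j$ are distinct, then $P$ is invertible and*
$$
x^{\mathrm T}(P^{-1}-P)x\le kt. \tag{6}
$$

The balanced estimator is $\hat\theta_j=\sum_lP_{jl}y_l$. The vector $a$ is the scaling of Sinkhorn (1964). It is computed once, after which the groups can again be fitted in parallel.

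Inequalities (5) and (6) limit how far the weights can move the data. They come from the positive definiteness of the Gaussian kernel, a device used for this scaling by Feydy et al. (2019) and Lavenant et al. (2024). Related bounds are those of Banaszczyk (1993) for lattices and of Chewi and Pooladian (2023) under curvature assumptions.

## 3 Risk bounds

We bound the risk in each direction,
$$
R_u=k^{-1}\sum_jE\{u^{\mathrm T}(\hat\theta_j-\theta_j)\}^2 .
$$
For $A\ge0$, let $\lambda\in(0,1)$ solve $t\lambda/(1-\lambda^2)=1+A$, and set
$$
r_t(A)=\lambda^2+(1-\lambda)^2A
=1-\frac{1}{1+A}\left\{1-\Big(1-\frac{t\lambda}{1+\lambda}\Big)^2\right\}. \tag{7}
$$
This is the risk of the linear rule $\lambda y$ in a centered population of variance $A$. The coefficient $\lambda$ is known from entropic transport between normal distributions (Janati et al., 2020). For $t\le4$ we have $r_t<1$, and $r_t$ is increasing and concave by Lemma C.2.

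**Theorem 1.** *Under Assumptions M and C, let $0<t\le4$. For any fixed $\theta_1,\dots,\theta_k$, any unit vector $u$ and any fixed $g\in\mathbb R^k$, the balanced estimator satisfies*
$$
R_u\le r_t\Big(\frac1k\sum_j(u^{\mathrm T}\theta_j-g_j)^2\Big)+3\delta+\delta^2+\epsilon_k,
$$
*where*
$$
\delta^2=\frac3{tk}E\sum_{j,l}P_{jl}(g_j-g_l)^2,\qquad
\epsilon_k=\frac{2(1+2\log k)}{k}\,E\operatorname{tr}P .
$$

The vector $g$ represents the prior means of a competing hierarchical model. The estimator does not use it, and $\delta=0$ when $g$ is constant. The remainder $\epsilon_k$ measures the weight that groups place on themselves.

**Lemma 2.** *Partition the groups into $M$ nonempty classes, with $C_{jl}\ge e^{-1/2}$ inside each class. Let $B$ be the average squared distance of $\theta_j$ from its class mean. Then*
$$
k^{-1}E\operatorname{tr}P\le\{e\,5^d+(B+d)/t\}\,(M/k)^{2/(d+2)}.
$$

For scalar means of bounded variance and no covariates, this gives $\epsilon_k=O(k^{-2/3}\log k)$.

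### 3.1 Continuous covariate-dependent model

Let $z_j\in[0,1]^q$, and take $C_{jl}=\exp\{-\|z_j-z_l\|^2/(2h^2)\}$. These are the covariate weights of Dasgupta et al. (2023) with a common bandwidth.

**Corollary 1.** *Under Assumptions M and G, let $t\le4$ and $h=h_k\ge k^{-\gamma}$ for some $0<\gamma<1/q$. Then*
$$
\limsup_kR_u\le r_t\{\operatorname{Var}(u^{\mathrm T}\theta)\}.
$$
*If also $h_k\to0$, then*
$$
\limsup_kR_u\le r_t\{E\operatorname{Var}(u^{\mathrm T}\theta\mid z)\}.
$$

Neither bound assumes smoothness in $z$. In the second, the competitor is a hierarchical model that knows the regression function $E(\theta\mid z)$.

### 3.2 Discrete covariate-dependent model

**Corollary 2.** *Under Assumption M, let $t\le4$ and $C_{jl}=\mathbb 1\{z_j=z_l\}$. Suppose that level $m$ contains $k_m$ groups, among which $u^{\mathrm T}\theta_j$ has empirical variance $A_m$. Then*
$$
R_u\le\sum_m\frac{k_m}{k}\,r_t(A_m)+\epsilon_k .
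$$

Here the competitor knows both the mean and the variance at each level.

### 3.3 Covariate-independent model

The next theorem shows that $r_t$ and the range $t\le4$ cannot be improved.

**Theorem 2.** *Under Assumptions M and G with $C_{jl}\equiv1$, the following hold for the balanced estimator in every dimension.*

*(i) For $t\le4$ and $A\ge0$,*
$$
\max_{G:\ u^{\mathrm T}\Sigma_Gu=A}\ \limsup_kR_u=r_t(A),
$$
*and $G=\mathcal N(0,AI_d)$ attains the maximum.*

*(ii) The estimator is safe if and only if $t\le4$, and in that case*
$$
\mathcal E=\min\Big\{1-\tfrac14\big(\sqrt{t^2+4}-t\big)^2,\ \ t-\tfrac14t^2\Big\}.
$$

*(iii) The largest retention is $8/9$, attained only at $t=8/3$.*

At $t=8/3$, the fraction retained in a normal population is $8/9$ at $A=0$, rises to one at $A=3/2$, and returns to $8/9$ as $A\to\infty$. One bandwidth therefore serves all levels of heterogeneity, and no population variance has to be estimated.

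## 4 Risk without balancing

**Theorem 3.** *Under Assumptions M and G with $C_{jl}\equiv1$, the following hold for the plain estimator, where $C_0$ is an absolute constant.*

*(i) For all $d$ and $t$, $\mathcal E\le2\sqrt2-2<8/9$. The estimator is unsafe if $t>2$.*

*(ii) It is safe if $t\le1/(4d)$.*

*(iii) It is unsafe if $d\ge2$ and $t\ge C_0(\log d)^{1/3}d^{-1/6}$.*

*(iv) For each fixed $t>0$ there is $\eta>0$ such that, for all large $d$, some $G$ gives $\lim_kR\ge(1+\eta)d$.*

In the example behind (iii), a subpopulation of mass $1/d$ attracts much of the weight of the other groups, because it resembles them in a few coordinates. It then pulls them in uninformative directions in the remaining coordinates. Under balancing, a fraction $1/d$ of the groups can receive only a fraction $1/d$ of the total weight.

## 5 Consequences for graphical modeling

Suppose that group $j$ supplies $n$ independent rows from $\mathcal N_p(0,\Omega_j^{-1})$, where $\Omega_j=\Omega+n^{-1/2}H_j$. At this scale the heterogeneity is comparable to the sampling error. Regress the first variable on the other $d=p-1$. Let $\beta_j$ be the true coefficient vector, $\hat\beta_j$ its least squares estimate and $nS_j$ the Gram matrix. Let $\beta$ be the coefficient vector under $\Omega$, and let $\Gamma$ be the common limiting covariance of $\sqrt n(\hat\beta_j-\beta_j)$.

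Form $P$ from the vectors $\sqrt n\,\hat\Gamma^{-1/2}\hat\beta_j$, with $\hat\Gamma$ consistent for $\Gamma$. When fitting group $j$, give weight $P_{jl}$ to each row of group $l$. The weighted pseudo-likelihood is maximized at
$$
\tilde\beta_j=\Big(\sum_lP_{jl}S_l\Big)^{-1}\sum_lP_{jl}S_l\hat\beta_l .
$$

Let $n\to\infty$ with $k$ fixed. The vectors $\sqrt n\,\Gamma^{-1/2}(\hat\beta_j-\beta)$ converge to model (1), with $\theta_j=\lim\sqrt n\,\Gamma^{-1/2}(\beta_j-\beta)$. All the $S_l$ have the same limit, and $P$ is continuous and translation invariant. Hence
$$
\sqrt n\,\Gamma^{-1/2}(\tilde\beta_j-\beta_j)\ \Rightarrow\ \hat\theta_j-\theta_j .
$$
Take $u$ proportional to the $i$th column of $\Gamma^{1/2}$. Then $R_u$ is the mean squared error of the limit law for the $i$th edge coefficient, averaged over groups and divided by that of separate estimation. Theorem 1 thus applies to each edge individually. The same reduction holds for plain weights.

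## 6 Discussion

Gaussian similarity weights can stand in for a normal hierarchical prior at a cost of one ninth of its benefit, provided that they are balanced. Without balancing, no fixed bandwidth offers a guarantee in all dimensions.

The results have several limits. We assume a known, common sampling covariance, and the weights must depend on the responses as in (4). The limiting constants do not depend on $d$, but the bound in Lemma 2 needs at least exponentially many groups to be small. The constant $8/9$ is optimal over Gaussian bandwidths, and we make no claim about other kernels. Section 5 concerns estimation of edge coefficients and does not cover spike-and-slab selection. Finally, the exact safe range of the plain estimator remains open. For $d=1$ the undecided range is $1/4<t\le2$.

# Appendices

## A Assumptions for the theoretical results

**Assumption M (Model).** Model (1) holds conditionally on the means and covariates. The dimension $d$ and the value $t$ stay fixed when $k\to\infty$.

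**Assumption C (Covariate weights).** The matrix $C$ depends only on the covariates. It is symmetric and positive semidefinite, with nonnegative entries and unit diagonal.

**Assumption G (Population).** The pairs $(z_j,\theta_j)$ are i.i.d., and $\theta_j\sim G$ has finite second moments. Risks are then averaged over these pairs as well.

All three choices of $C$ in Section 3 satisfy Assumption C, which implies $C_{jl}\le1$.

## B Proofs of main theorems

**Notations.** We write $\phi_s$ for the $\mathcal N(0,sI)$ density in the dimension of its argument, and $\hat x=Px$. A derivative in $x_j$ moves $y_j$ along $u$. Define
$$
F(\mu)=\frac2t(1-\mu^2)+(1-\mu)^2,\qquad 0\le\mu\le1 .
$$
We use two standard identities.

- *Stein's identity* (Stein, 1981). If $X\sim\mathcal N(m,v)$ and $\varphi$ has a bounded derivative, then $E(X-m)\varphi(X)=vE\varphi'(X)$.
- *Mecke's equation* (Last and Penrose, 2018, Theorem 4.1). If $\Pi$ is a Poisson process of constant intensity $\ell$ and $\varphi\ge0$, then $E\sum_{w\in\Pi}\varphi(w,\Pi)=\ell\int E\varphi(w,\Pi\cup\{w\})\,dw$.

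### B.1 Proof of Lemma 1

Since $K_{jj}=1$, the function $\frac12\sum_{j,l}K_{jl}e^{\alpha_j+\alpha_l}-\sum_j\alpha_j$ is strictly convex and coercive. With $a_j=e^{\alpha_j}$, its stationarity equations say that the rows of $P$ sum to one. This gives existence and uniqueness, and $a_j^2=P_{jj}\le1$.

By the Schur product theorem $P$ is positive semidefinite. It is positive definite for distinct $y_j$, because the Gaussian kernel matrix is then positive definite and $C$ has unit diagonal. As $P$ is stochastic, its eigenvalues are at most one. The Hessian at the minimizer is $I+P$, so smoothness follows from the implicit function theorem.

Let $\omega\sim\mathcal N(0,I_d/t)$ and $\psi\in\mathbb R^k$, and put
$$
\zeta_j=a_j(\psi_j+\mathrm i\,t\,u^{\mathrm T}\omega)\,e^{\mathrm i\omega^{\mathrm T}y_j}.
$$
Use $Ee^{\mathrm i\omega^{\mathrm T}w}=e^{-\|w\|^2/(2t)}$ and its first two derivatives along $u$ to obtain
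$$
\begin{aligned}
0\le E_\omega\sum_{j,l}C_{jl}\zeta_j\bar\zeta_l
&=\sum_{j,l}P_{jl}\{\psi_j\psi_l+(\psi_j-\psi_l)(x_j-x_l)+t-(x_j-x_l)^2\}\\
&=\psi^{\mathrm T}P\psi+2\psi^{\mathrm T}(I-P)x+kt-2x^{\mathrm T}(I-P)x .
\end{aligned}
$$
The choice $\psi=0$ gives (5). The choice $\psi=-P^{-1}(I-P)x$ gives (6), because $(I-P)^2P^{-1}+2(I-P)=P^{-1}-P$. ∎

### B.2 Proof of Theorem 1

Stein's identity and Lemma C.1 give
$$
R_u=-1+\frac1kE\Big\{2\sum_j\frac{\partial\hat x_j}{\partial x_j}+\|x-Px\|^2\Big\}
\le-1+\frac1kE\,x^{\mathrm T}F(P)x+\epsilon_k. \tag{8}
$$
Let $A=k^{-1}\sum_j(u^{\mathrm T}\theta_j-g_j)^2$, so that $E\|x-g\|^2=k(1+A)$. Take $c_1,c_2$ from Lemma C.2, and set $F_0=\min(F,c_2)\ge0$. Since $c_1\ge0$,
$$
F(\mu)\le c_1(\mu^{-1}-\mu)/t+F_0(\mu),\qquad0<\mu\le1 .
$$
The $y_j$ are distinct almost surely. Applying this inequality to the eigenvalues of $P$ and using (6),
$$
x^{\mathrm T}F(P)x\le kc_1+\|F_0(P)^{1/2}x\|^2. \tag{9}
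$$
For $t\le4$ we have $F(\mu)\le6(1-\mu)/t$. Therefore
$$
\|F_0(P)^{1/2}x\|\le\sqrt{c_2}\,\|x-g\|+\Big\{\frac3t\sum_{j,l}P_{jl}(g_j-g_l)^2\Big\}^{1/2}.
$$
By (8), (9) and Minkowski's inequality,
$$
R_u\le-1+c_1+\big\{\sqrt{c_2(1+A)}+\delta\big\}^2+\epsilon_k .
$$
Finally, $c_1+c_2(1+A)=1+r_t(A)\le2$, so the cross term is at most $2\sqrt2\,\delta\le3\delta$. ∎

### B.3 Proof of Lemma 2

Suppose $K_{jl}\ge e^{-1}$ for all $j,l$ in a set $J$, and let $j$ maximize $a_j$ over $J$. Then
$$
\sum_{l\in J}P_{ll}\le a_j\sum_{l\in J}a_l\le e\sum_lP_{jl}=e .
$$
For $L\ge\tau$, the ball of radius $L$ about a class mean is covered by at most $(5L/\tau)^d$ sets of diameter $\tau$. The members of that class whose $y_j$ fall in one of these sets form such a $J$. By Markov's inequality, the expected number of $y_j$ outside the ball of their class is at most $k(B+d)/L^2$. Thus
$$
E\operatorname{tr}P\le eM(5L/\tau)^d+k(B+d)/L^2 .
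$$
Take $L=\tau(k/M)^{1/(d+2)}$. ∎

### B.4 Proof of Corollaries 1 and 2

For Corollary 1, partition $[0,1]^q$ into $\lceil\sqrt q/h\rceil^q$ cubes of diameter at most $h$. Since $EB\le\operatorname{tr}\Sigma_G$, Lemma 2 shows that the averaged remainder tends to zero.

Let $g_j=g(z_j)$ for an $L$-Lipschitz function $g$. The matrix $K$ also has the form (4) with the roles of $(y,t)$ and $(z,h^2)$ exchanged. Hence (5) gives $\sum_{j,l}P_{jl}\|z_j-z_l\|^2\le kqh^2$, and so $\delta^2\le3qL^2h^2/t$. Apply Theorem 1 conditionally on the $(z_j,\theta_j)$, and then Jensen's inequality:
$$
R_u\le r_t\big[E\{u^{\mathrm T}\theta-g(z)\}^2\big]+3Lh\sqrt{3q/t}+3qL^2h^2/t+o(1).
$$
A constant $g$ gives the first claim. The second follows because Lipschitz functions are dense in $L^2$ of the law of $z$, and $r_t$ is continuous.

In Corollary 2, $P$ is block diagonal. Apply Theorem 1 to each block, with $g$ equal to the block mean of $u^{\mathrm T}\theta_j$, and average the bounds with weights $k_m/k$. ∎

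### B.5 Proof of Theorem 2

The upper bound in (i) follows from Theorem 1 with $g_j=Eu^{\mathrm T}\theta$, Jensen's inequality and Lemma 2 with $M=1$.

Now let $G=\mathcal N(0,AI_d)$, allow any $t>0$, and put $v=1+A$. Marginally the $y_j$ are i.i.d. $\mathcal N(0,vI_d)$. Set $p_k=Ex^{\mathrm T}Px/(kv)\in[0,1]$. By the Cauchy–Schwarz inequality, $E\|Px\|^2\ge kvp_k^2$. Stein's identity under the marginal law, with Lemmas C.1 and 2, gives
$$
p_k=\frac1kE\sum_j\frac{\partial\hat x_j}{\partial x_j}\le\frac vt(1-p_k^2)+o(1).
$$
Hence $\limsup p_k\le\lambda$, with $\lambda$ as in (7). For $0<\mu\le1$,
$$
\frac1\mu-\frac2\lambda+\frac\mu{\lambda^2}=\frac{(\mu-\lambda)^2}{\lambda^2\mu}\ge(\mu-\lambda)^2 .
$$
Together with (6), this yields
$$
k^{-1}E\|Px-\lambda x\|^2\le t-2v/\lambda+(1+\lambda^{-2})\,v\,p_k .
$$
The right side increases in $p_k$ and vanishes at $p_k=\lambda$. The left side therefore tends to zero, and $R_u\to r_t(A)$. This proves (i).

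Put $\lambda_0=(\sqrt{t^2+4}-t)/2$. As $A$ runs over $[0,\infty)$, the quantity $t\lambda/(1+\lambda)$ runs over $[1-\lambda_0,t/2)$. By (7),
$$
\inf_{A\ge0}(1+A)\{1-r_t(A)\}=\min\{1-\lambda_0^2,\ t-t^2/4\}.
$$
Normal populations show that $\mathcal E$ is at most this number, which is negative for $t>4$. For $t\le4$, summing (i) over an eigenbasis of $\Sigma_G$ gives the reverse inequality. This proves (ii).

The first term in the minimum increases strictly in $t$, and the second decreases strictly for $t\ge2$. Both equal $8/9$ at $t=8/3$, which proves (iii). ∎

### B.6 Proof of Theorem 3

Put $s=1+t$, $f=G*\phi_1$ and $\bar f=G*\phi_s$. By Lemma C.3, the limiting risk is
$$
R(G)=E\|T(y)-\theta\|^2,\qquad T(y)=y+t\nabla\log\bar f(y).
$$

**Part (i).** For $G=\mathcal N(0,(v-1)I_d)$ we have $T(y)=vy/(v+t)$. The ratio in (3) is then $1-\{1-vt/(v+t)\}^2$. Taking $v=1$ and $v\to\infty$ gives
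$$
\mathcal E\le\min\{1-(1+t)^{-2},\ 1-(t-1)^2\}.
$$
This is negative for $t>2$. Its maximum, at $t=\sqrt2$, is $2\sqrt2-2$.

**Part (ii).** Since $E(y-\theta\mid y)=-\nabla f(y)/f(y)$,
$$
R(G)=d-2tb+t^2c,\qquad
b=\int\frac{\nabla f^{\mathrm T}\nabla\bar f}{\bar f},\qquad
c=\int f\,\frac{\|\nabla\bar f\|^2}{\bar f^2}.
$$
The ratio $\phi_1(w)/\phi_s(w)$ equals $s^{d/2}e^{-t\|w\|^2/(2s)}$. Maximizing it after multiplication by $1$, $\|w\|$ and $\|w\|^2$ gives
$$
f\le s^{d/2}\bar f,\qquad
\|\nabla f\|^2\le\frac{s^{d+1}}{et}\bar f^{\,2},\qquad
\|\nabla f\|^2\le\frac{2s^{d/2+1}}{et}f\bar f, \tag{10}
$$
where the last bound also uses the Cauchy–Schwarz inequality.

Let $\psi=\bar f^{1/2}$, $H=\nabla f/\psi$ and $\mathcal I=\int\|\nabla\bar f\|^2/\bar f\le d/s$. Then
$$
\mathcal D:=\iint\phi_t(y-w)\{\psi(y)-\psi(w)\}^2\,dy\,dw\le t\|\nabla\psi\|_2^2=t\mathcal I/4 .
$$
In the definition of $b$, write $\nabla\bar f=\phi_t*\nabla f$ and symmetrize the double integral, using
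$$
\frac1{2\bar f(y)}+\frac1{2\bar f(w)}
=\frac1{\psi(y)\psi(w)}+\frac{\{\psi(y)-\psi(w)\}^2}{2\bar f(y)\bar f(w)} .
$$
The second bound in (10) and Plancherel's theorem give
$$
b\ge\langle H,\phi_t*H\rangle-\frac{s^{d+1}}{2et}\mathcal D
\ge\|\phi_t*H\|_2^2-\frac{s^{d+1}}{8e}\mathcal I. \tag{11}
$$
Moreover,
$$
\Big(\frac{\nabla\bar f}{\psi}-\phi_t*H\Big)(y)
=\frac1{\psi(y)}\int\phi_t(y-w)H(w)\{\psi(w)-\psi(y)\}\,dw .
$$
The third bound in (10) gives $\phi_t*\|H\|^2\le2s^{d/2+1}\bar f/(et)$. By the Cauchy–Schwarz inequality, the last display therefore has squared $L^2$ norm at most $s^{d/2+1}\mathcal I/(2e)$.

If $t\le1/(4d)$, then $s^{d/2}\le e^{1/8}$, $s^{d/2+1}\le e^{3/8}$ and $s^{d+1}\le e^{1/2}$. As $\|\nabla\bar f/\psi\|_2^2=\mathcal I$, the triangle inequality gives $\|\phi_t*H\|_2\ge0.48\sqrt{\mathcal I}$. Then (11) gives $b\ge0.15\,\mathcal I$. On the other hand, $tc/2\le e^{1/8}\mathcal I/8\le0.15\,\mathcal I$. Hence $R(G)\le d$.

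**Part (iii).** By (i) we may assume $t\le2$. Split each vector as $(y',y'')\in\mathbb R^m\times\mathbb R^n$, where
$$
m=\lceil128\,t^{-2}\log(4d)\rceil,\qquad n=d-m .
$$
If $C_0$ is large enough, the hypothesis gives $n\ge d/2$.

Let $\ell=(2\pi es)^{-n/2}$, the critical density of a random code for Gaussian noise of variance $s$ (Poltyrev, 1994). Let $Q\subset\mathbb R^n$ be a centered cube of volume $N/\ell$, and draw $\xi_1,\dots,\xi_N$ independently and uniformly from $Q$. Define the random population
$$
G_\xi=\Big(1-\frac1d\Big)\,\mathcal N(0,tI_m)\otimes\operatorname{Unif}(Q)
+\frac1d\,\delta_0\otimes\frac1N\sum_i\delta_{\xi_i}.
$$
For this population,
$$
\bar f(y)\propto\phi_s(y')\Big\{\Lambda(y')\,(\mathbb 1_Q*\phi_s)(y'')+\sum_iX(\xi_i-y'')\Big\},
$$
where
$$
\Lambda(y')=(d-1)\frac{\phi_{s+t}(y')}{\phi_s(y')},\qquad
X(w)=\frac{\phi_s(w)}{\ell}=e^{(n-\|w\|^2/s)/2}.
$$
We discard the loss on the minority component and draw $\theta$ from the majority component. Write $Z=y-\theta$. Then $y'\sim\mathcal N(0,sI_m)$, and since $2s+t\le8$,
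$$
\Pr(\Lambda>1)\le E\sqrt\Lambda
\le\sqrt d\,\Big\{1-\frac{t^2}{(2s+t)^2}\Big\}^{m/4}
\le\sqrt d\,e^{-mt^2/256}\le\frac12. \tag{12}
$$

*First block.* Here $T'(y)=(1-\kappa)y'$ for some $\kappa=\kappa(y)\in[0,t/s]$. Therefore
$$
E\|T'-\theta'\|^2\ge m-\frac{2t}s\,E\|Z'\|\|y'\|\ge m-2tm. \tag{13}
$$

*Second block.* Let $N\to\infty$. The distance from $y''$ to the complement of $Q$ diverges in probability. Hence $(\mathbb 1_Q*\phi_s)(y'')\to1$, and its gradient tends to zero.

Put $J(w)=(X(w),wX(w))$, an integrable function. Given $(\theta,Z)$, the sum $\sum_iJ(\xi_i-y'')$ has characteristic function
$$
\Big\{1+\frac\ell N\int_{Q-y''}(e^{\mathrm i\omega^{\mathrm T}J}-1)\Big\}^N
\longrightarrow\exp\Big\{\ell\int(e^{\mathrm i\omega^{\mathrm T}J}-1)\Big\}.
$$
It follows that $T''-\theta''$ converges in distribution to $Z''+S$, where
$$
S=\frac ts\,\frac{\sum_{w\in\Pi}wX(w)}{\Lambda+U},\qquad U=\sum_{w\in\Pi}X(w).
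$$
Here $\Pi$ is a Poisson process of intensity $\ell$, the objects $\Pi,\Lambda,Z''$ are independent, and $EU=1$.

Given the points of $\Pi$ up to sign, their signs are independent and uniform, and $U$ is fixed. The cross terms in $E\|S\|^2$ therefore vanish. Mecke's equation and Jensen's inequality give
$$
\begin{aligned}
E\|S\|^2&=\frac{t^2}{s^2}\int\|w\|^2X(w)\,E\{\Lambda+U+X(w)\}^{-2}\,\phi_s(w)\,dw\\
&\ge\frac{t^2}{s^2}\int\|w\|^2X(w)\,E\{\Lambda+1+X(w)\}^{-2}\,\phi_s(w)\,dw .
\end{aligned}
$$
Restrict to $\Lambda\le1$ and to $n\le\|w\|^2/s\le n+2$, where $e^{-1}\le X(w)\le1$. By (12) and Stirling's formula,
$$
E\|S\|^2\ge\frac{t^2n}{18es}\Pr(n\le\chi_n^2\le n+2)\ge c_0t^2\sqrt d
$$
for an absolute constant $c_0>0$.

*Conclusion.* We have $E\|Z''+S\|^2=n+E\|S\|^2$. Fatou's lemma for weak convergence and (13) now give
$$
\liminf_NE_\xi R(G_\xi)\ge(1-1/d)\,(d-2tm+c_0t^2\sqrt d).
$$
The right side exceeds $d$ if $c_0t^2\sqrt d>2tm+2$. Since $2tm+2=O(t^{-1}\log d)$, this holds when $t^3\sqrt d\ge C_0^3\log d$ with $C_0$ large. Hence $R(G_\xi)>d$ for some $N$ and some $\xi$.

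**Part (iv).** By (iii), there are a dimension $d_0$ and a population $G_0$ with $R(G_0)>d_0$. Under a product population $T$ acts blockwise, so the risks add. Take $\lfloor d/d_0\rfloor$ copies of $G_0$ and a point mass in the remaining coordinates. ∎

## C Auxiliary results

**Lemma C.1.** *For every $t>0$, the derivatives $\partial\hat x_j/\partial x_j$ of the balanced estimator are bounded, and*
$$
\sum_j\frac{\partial\hat x_j}{\partial x_j}\le\frac1t\,x^{\mathrm T}(I-P^2)x+(1+2\log k)\operatorname{tr}P .
$$

*Proof.* Fix $j$, and let a dot denote $\partial/\partial x_j$. Put $\xi_l=x_l-\hat x_j$, $c_l=P_{jl}\xi_l$ and $V_j=\sum_lP_{jl}\xi_l^2$. Note that $\sum_lc_l=0$. With $b_i=t\dot a_i/a_i-\mathbb 1\{i=j\}\xi_j$, differentiation gives
$$
t\dot P_{il}=P_{il}\big(b_i+b_l+\mathbb 1\{i=j\}\xi_l+\mathbb 1\{l=j\}\xi_i\big).
$$
The rows of $\dot P$ sum to zero, so $(I+P)b=-c$. Therefore
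$$
\frac{\partial\hat x_j}{\partial x_j}=P_{jj}+\sum_l\dot P_{jl}\xi_l
=P_{jj}+\frac1t\big\{V_j+P_{jj}\xi_j^2-c^{\mathrm T}(I+P)^{-1}c\big\}.
$$
We have $0\le c^{\mathrm T}(I+P)^{-1}c\le\|c\|^2\le V_j$. By Jensen's inequality,
$$
V_j+\xi_j^2\le\sum_lP_{jl}\|y_j-y_l\|^2\le2t\log\sum_la_ja_lC_{jl}\le2t\log k .
$$
This proves boundedness. To finish, drop the negative term, use $\xi_j^2\le2t\log k$, and sum over $j$. The unit column sums give $\sum_jV_j=\|x\|^2-\|Px\|^2$. ∎

**Lemma C.2.** *For $0<t\le4$, the function $r_t$ is increasing and concave. For each $A\ge0$ there are $c_1,c_2\ge0$ such that $c_1+c_2(1+A)=1+r_t(A)$ and*
$$
F(\mu)\le c_1(\mu^{-1}-\mu)/t+c_2,\qquad0<\mu\le1 .
$$

*Proof.* Parametrize $v\in[0,\infty)$ by $v=t\mu/(1-\mu^2)$, and define
$$
\rho(v)=vF(\mu)=2\mu+\frac{t\mu(1-\mu)}{1+\mu}.
$$
Then $\rho(0)=0$ and $\rho(1+A)=1+r_t(A)$. For $t\le4$, the derivative $d\rho/d\mu=2-t+2t/(1+\mu)^2$ is positive and decreasing on $[0,1)$. The derivative $dv/d\mu$ is positive and increasing. Hence $\rho$ is increasing and concave in $v$.

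The tangent $c_1+c_2v$ at $v=1+A$ therefore has nonnegative coefficients and lies above $\rho$. Divide by $v$, and use continuity at $\mu=1$. ∎

**Lemma C.3.** *Under the assumptions of Theorem 3, the risk of the plain estimator converges to $R(G)$ as $k\to\infty$.*

*Proof.* By exchangeability it suffices to consider $j=1$. Given $y_1$, the strong law shows that $\hat\theta_1$ converges almost surely to
$$
\int w\,\phi_t(y_1-w)f(w)\,dw\,\big/\,\bar f(y_1)=T(y_1).
$$
The weights decrease with distance, so Chebyshev's sum inequality gives
$$
\|\hat\theta_1-y_1\|^2\le k^{-1}\sum_l\|y_l-y_1\|^2 .
$$
The right side is uniformly integrable, so the convergence also holds in $L^2$. ∎
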